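# Strategically Efficient Planning in Stopping Games: Optimal Stopping and Dynkin Games in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal stopping and its two-player zero-sum version, the Dynkin game, are hard to solve when the underlying process is high-dimensional, path-dependent and available only through a simulator. For horizon $T$ and accuracy $\epsilon$, existing assumption-free methods take time exponential in $T$ or in a power of $1/\epsilon$. This work asks whether one of these exponential costs is unavoidable, and shows that neither is. We carry the principle of strategically efficient exploration from self-play over to Monte Carlo planning: a control variate needs to be accurate only along plays in which each player follows its own optimistic strategy. The resulting algorithm estimates the value of any Dynkin game, and implements an approximate equilibrium, in time $(T/\epsilon)^{O(\log(1/\epsilon))}$. To our knowledge, this is the first quasi-polynomial bound even for a single player.

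## 1 Introduction

Deciding when to stop a stochastic process is a basic problem of sequential decision making, and underlies the pricing of American options. When an opponent may also stop the process, we obtain a Dynkin game (Dynkin, 1969), the standard model of contracts that the issuer can cancel (Kifer, 2000). In applications the state is often too large for dynamic programming, and the planner can only simulate.

Simulation is expensive because the value is defined by $T$ nested conditional expectations. Goldberg and Chen (2018) showed that, for one player, $O(1/\epsilon)$ levels of nesting suffice. Their running time is polynomial in $T$ for fixed $\epsilon$, but exponential in a power of $1/\epsilon$. This leaves an open problem: *must every algorithm be exponential in the horizon or in the inverse accuracy?* Already for $\epsilon=1/T$, every general bound that we know of is exponential in a power of $T$.

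We answer this question in the negative, using an idea from competitive reinforcement learning. In the Strategic ULCB algorithm of Loftin et al. (2021), each player follows the minimax strategy of the game that is optimistic for that player. The gap between the upper and lower values is then controlled by the uncertainty met when these two strategies play each other. States that can be reached only through cooperation can be ignored.

In a stopping game, the value process is nearly a martingale along such plays. We maintain a control variate that works on plays with this property and may fail on all others. With a *constant* number of nested expectations, we then improve both the value bounds and the control variate by a constant factor.

Section 4 shows that $O(\log(1/\epsilon))$ levels of nesting therefore suffice, for one player or two (Theorem 4.1), and that the estimates yield approximate equilibrium strategies (Theorem 4.2).

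## 2 Preliminaries

We consider a process with a fixed initial state and $T\ge1$ transitions on an arbitrary measurable state space. We call its histories *nodes*. The initial history $s_0$ is the *root*, and the histories at time $T$ are *leaves*. We write $u<v$ if $u$ is a proper prefix of $v$. For a non-leaf $s$, let $s^+$ be its random successor and let $Pf(s)=\mathrm E f(s^+)$. A function $M$ on nodes is a martingale if $PM=M$.

A Dynkin game has payoffs $0\le X\le Y\le1$, with $X=Y$ at the leaves. The max-player chooses a stopping time $\tau$ and the min-player a stopping time $\rho$. We identify a stopping time with the node at which it stops. The max-player receives $X(\tau)$ if $\tau\le\rho$, and $Y(\rho)$ otherwise. Optimal stopping is the case in which $Y=1$ at every non-leaf.

Write $[x]_a^b=\min\{\max\{x,a\},b\}$. The value satisfies $V=X$ at the leaves and $V=[PV]_X^Y$ elsewhere (Neveu, 1975). In particular,

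$$X\le V\le Y,\qquad \min\{Y,PV\}\le V\le\max\{X,PV\}.\tag{1}$$

The planner can draw independent samples of $s^+$ from any history $s$ that it holds, and can evaluate $X(s)$ and $Y(s)$. These calls and arithmetic operations have unit cost. We make no Markov, smoothness or gap assumption.

We write $\mathrm E_s$, $\Pr_s$ and $\|\cdot\|_s$ for expectation, probability and the $L^2$ norm for the process continued from $s$. A stopping time *from $s$* stops at or after $s$.

## 3 Related Work

Random trees (Broadie and Glasserman, 1997) and sparse sampling (Kearns et al., 2002) solve our problem in time $(T/\epsilon)^{O(T)}$. Multilevel Monte Carlo improves the dependence on $\epsilon$ (Zhou et al., 2023), but its general bounds remain at least exponential in $T$. Regression methods (Longstaff and Schwartz, 2001) are efficient, but their accuracy depends on a good choice of basis functions.

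The closest result is that of Goldberg and Chen (2018). They expand the optimal stopping value in a series whose truncation error after $k$ terms is $O(1/k)$. Their running time is $T^{O(1/\epsilon)}$ times a factor exponential in a power of $1/\epsilon$. Cetin et al. (2025) use lazily evaluated gradient methods for related multistage problems, at a cost that is again exponential in a power of $1/\epsilon$. Our error decreases geometrically with the depth of nesting, and we also allow a second player.

Several ingredients come from earlier work.

- Martingale control variates are central to the dual methods of Rogers (2002) and Haugh and Kogan (2004), which Kühn et al. (2007) extend to games.
- Iterative improvement of stopping rules and of martingales is studied by Kolodko and Schoenmakers (2006) and Chen and Glasserman (2007).
- Cutting a path at its successive oscillations is a classical martingale technique (Lépingle, 1976).

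We take the pairing of optimistic strategies, and the use of separate pessimistic policies for evaluation, from Loftin et al. (2021). A similar pairing guides the heuristic search of Horák et al. (2017). Both of those works concern finite state spaces, and their guarantees depend on the number of states.

## 4 Strategic Planning

Suppose that we know $V$ to within $\delta$ at every node and want to know it slightly better. If $V$ varied by only $O(\delta)$, this would be a constant-accuracy problem after rescaling. Subtracting a martingale from both payoffs does not change the optimal strategies, so we would like a martingale $M$ for which $V-M$ varies by only $O(\delta)$. We call $M$ a *hedge*.

No such hedge exists in general, because $V$ can drift far once a player has passed up a good opportunity to stop. The nodes reached in this way resemble the decoy tasks of Loftin et al. (2021), since reaching them requires a player to act against its own interest. We will ask the hedge to work only on the remaining plays.

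### 4.1 Strategic Efficiency

A stopping time $\tau$ from $s$ is *$\alpha$-fair* for a function $f$ if, on every path,

$$|\mathrm E_uf(\tau)-f(u)|\le\alpha\qquad\text{for all } s\le u<\tau .$$

**Definition 4.1 (Certificate).** Let $C=2500$. A pair $(L,M)$ is a *$\delta$-certificate* if $L\le V\le L+\delta$ at every node, $M$ is a martingale, and

$$\|(V-M)(\tau)-(V-M)(s)\|_s\le C\delta\tag{2}$$

for every node $s$ and every stopping time $\tau$ from $s$ that is $2\delta$-fair for $V$.

The pair $(0,0)$ is a $1$-certificate.

### 4.2 Non-Strategic Hedging

**Remark 4.1.** Condition (2) cannot be required of all stopping times. It also need not hold when $M$ is the martingale part of an accurate estimate $L$.

For the first claim, take a deterministic stopping problem with reward $1-t/T$ at time $t$. Every martingale is constant, while $V$ falls from $1$ to $0$. For the second, let $X=Y=1/2$ and $L=1/2-\delta\xi_t$, where the $\xi_t$ are independent fair bits. Stopping at time $T$ is fair for $V$, but the martingale part of $L$ has standard deviation $\delta\sqrt T/2$ at that time.

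The second example shows that a hedge should consult $L$ only at a few well-chosen times.

### 4.3 Strategic Hedging

We choose these times by cutting paths into *segments*. Fix a function $Z$, a scale $a>0$, and a set $F$ of nodes that contains the leaves. Call $v\notin F$ *rough* if $\mathrm E_v|Z(v^+)-Z(v)|>a$. Let

$$e_s(v)=\mathrm E_v\big(|Z(v^+)-Z(s)|-a\big)_+ .$$

For $s\notin F$, we define the end $\sigma(s)$ of the segment that starts at $s$. If $s$ is rough, then $\sigma(s)=s^+$. Otherwise, $\sigma(s)$ is the first $u>s$ at which one of the following holds:

- (a) $|Z(u)-Z(s)|>a$;
- (b) $\sum_{s\le v<u}e_s(v)>a$;
- (c) $u$ is rough or $u\in F$.

We denote this rule by $\mathrm{Seg}(Z,a,F)$. Conditions (b) and (c) control the overshoot caused by rare large jumps.

Let $K=4\cdot10^9$ and $\eta=\epsilon/(10^4KT)$. The integers $m$ and $n$ below are polynomial in $T/\epsilon$, and are chosen in Appendix A.

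> **Algorithm 1 (Strategic Hedging).**
>
> Work on the random tree in which every non-leaf has $m$ independently simulated, equally likely children. One-step expectations on this tree are computed exactly. Let $\hat{\mathrm E}_s$ denote an average over $n$ independent paths from $s$ in this tree, minus $\eta/2$.
>
> Start with $L=M=0$ and $\delta=1$. While $\delta>\epsilon/2$, put $Z=L-M$ and perform the following round.
>
> 1. **Tighten.** Let $a=\delta/6$, $F=\{X>L+a\}\cup\{Y<L+5a\}$ and $\sigma=\mathrm{Seg}(Z,a,F)$. On $F$, for all $k$, set $(p_k,q_k)=(a,0)$ if $X>L+a$, and $(0,a)$ otherwise. Off $F$, set $p_0=q_0=0$ and, for $1\le k\le K$,
> $$p_k(s)=\big[\hat{\mathrm E}_s(p_{k-1}+L)(\sigma(s))-L(s)\big]_0^a,$$
> $$q_k(s)=\big[\hat{\mathrm E}_s(q_{k-1}-L)(\sigma(s))+L(s)\big]_0^a .$$
> 2. **Rehedge.** Now let $\sigma=\mathrm{Seg}(Z,48\delta,\text{leaves})$. Call $s_0,\sigma(s_0),\sigma(\sigma(s_0)),\dots$ the *cuts*, and let $\kappa(u)$ be the first cut at or after $u$. Set $G(u)=\hat{\mathrm E}_uL(\kappa(u))$, $M'(s_0)=0$ and
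> $$M'(v^+)=M'(v)+G(v^+)-PG(v).$$
> 3. **Update.** Set $L\leftarrow L+p_K$, $M\leftarrow M'$ and $\delta\leftarrow(1-1/1536)\,\delta$.
>
> Return $L(s_0)$. The tree and all the functions above are evaluated only where needed. Every random choice is stored when it is first made.

In the first step, $F$ contains the leaves because $X=Y$ there.

**Theorem 4.1.** *For every Dynkin game and all $\epsilon,\beta\in(0,1/2]$, the median of $O(\log(1/\beta))$ independent runs of Algorithm 1 is within $\epsilon$ of $V(s_0)$ with probability at least $1-\beta$. The number of simulator calls and the running time are at most*

$$(T/\epsilon)^{c\log(1/\epsilon)}\log(1/\beta),$$

*where $c$ is an absolute constant.*

The proof is given in Appendix A, and we outline it here. Up to sampling error, $L+p_k$ is the value of a $k$-segment game that is optimistic for the min-player, who stops when $p_k=a$. Likewise, $L+\delta-q_k$ is the value of a game that is optimistic for the max-player, who stops when $q_k=a$. When these two strategies play each other, the gap between the two values is a submartingale.

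Suppose that the gap at some node is still almost $\delta$. Then, with good probability, it stays almost $\delta$ for all $K$ segments. This forces $L$ to be nearly a martingale, so the play is fair and (2) applies. But a near-martingale with variance $O(\delta^2)$ cannot make $K$ moves of order $\delta$. The gap must therefore have shrunk.

The same count shows that the new hedge consults $L$ only a bounded number of times, in expectation, on any fair play. This prevents the accumulation of error seen in Remark 4.1.

### 4.4 Evaluation Policies

The optimistic strategies serve only to tighten the bounds. In actual play, each player uses a pessimistic bound. At the current history, it computes an estimate $\hat V$ by applying Theorem 4.1 to the remaining game, with accuracy $\epsilon$ and $\beta=\epsilon/(T+1)$. At a leaf, $\hat V=X$. The max-player stops once $X\ge\hat V-\epsilon$, and the min-player stops once $Y\le\hat V+\epsilon$.

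**Theorem 4.2.** *Against any opponent, the max-player's policy has expected payoff at least $V(s_0)-3\epsilon$, and the min-player's policy concedes at most $V(s_0)+3\epsilon$. The pair is therefore a $6\epsilon$-Nash equilibrium. Each policy takes total time $(T/\epsilon)^{O(\log(1/\epsilon))}$.*

The proof is given in Appendix B.

## 5 Conclusion

We have shown that optimal stopping and Dynkin games can be solved from a simulator in time quasi-polynomial in the horizon and the inverse accuracy. For $\epsilon=T^{-O(1)}$, the cost is $T^{O(\log T)}$. The improvement comes from hedging only the plays that can arise between strategically optimistic opponents.

This is a complexity result. The constant $c$ is very large, and we make no claim that Algorithm 1 is practical. We have not shown that the bound is optimal, and whether time polynomial in both $T$ and $1/\epsilon$ is possible remains open.

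## Appendix A. Proof of Theorem 4.1

In Lemmas A.1–A.5, the value $V$ and all expectations refer to the finite sampled tree. We first establish two properties of $\sigma=\mathrm{Seg}(Z,a,F)$ for arbitrary $Z$, $a$ and $F$.

**Lemma A.1.** *If $s<u<\sigma(s)$, then $|\mathrm E_uZ(\sigma(s))-Z(u)|\le4a$.*

*Proof.* Let $w(v)=(|Z(v)-Z(s)|-a)_+$, which vanishes for $s\le v<\sigma(s)$. For any node $u$ with $s\le u<\sigma(s)$, and any stopping time $\theta\le\sigma(s)$ from $u$, we have $w(\theta)=\sum_{u\le v<\theta}w(v^+)$. Hence

$$\mathrm E_uw(\theta)=\mathrm E_u\sum_{u\le v<\theta}e_s(v).\tag{3}$$

Under the hypothesis of the lemma, no $v$ with $s\le v<\sigma(s)$ is rough. Each such $v$ has $|Z(v)-Z(s)|\le a$, so $e_s(v)\le\mathrm E_v|Z(v^+)-Z(v)|\le a$. By rule (b), the sum of $e_s(v)$ over these nodes is at most $2a$. Equation (3) gives $\mathrm E_u|Z(\sigma(s))-Z(s)|\le3a$. Since $|Z(u)-Z(s)|\le a$, the lemma follows. ∎

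**Lemma A.2.** *Let $\tau$ and $\sigma_0$ be stopping times from $s$, and suppose that no node $u$ with $s\le u<\tau$ lies in $F$. Put $\sigma_{i+1}=\sigma(\sigma_i)$ while $\sigma_i<\tau$, and let $N$ be the first index with $\sigma_N\ge\tau$. Suppose that*

$$|\mathrm E_{\sigma_i}Z(\tau)-Z(\sigma_i)|\le a/16\ \text{ for } i<N,\qquad \|Z(\tau)-Z(s)\|_s\le R.$$

*Then $\mathrm E_sN\le2+8R^2/a^2$.*

*Proof.* Call $i<N$ *active* if $\sigma_i$ is rough, or if $\sigma_{i+1}\le\tau$ and (a) or (b) holds at $\sigma_{i+1}$. If $i<N-1$ is inactive, then (c) holds at $\sigma_{i+1}\notin F$. That node is then rough, and $i+1$ is active. The number $A$ of active indices therefore satisfies $N\le2A+1$.

For $i<N$, let $\Delta_i=Z(\sigma_{i+1}\wedge\tau)-Z(\sigma_i)$. We claim that

$$\mathrm E_{\sigma_i}|\Delta_i|\ge a\Pr\nolimits_{\sigma_i}(i\text{ is active}).\tag{4}$$

If $\sigma_i$ is rough, this holds by definition. Otherwise, use

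$$|\Delta_i|\ge a\,\mathbf 1\{|\Delta_i|>a\}+(|\Delta_i|-a)_+ .$$

The first term accounts for (a). By (3), the expectation of the second term is at least $a$ times the probability that $\sigma_{i+1}\le\tau$ and (b) holds. This proves (4).

Let $\Gamma_i$ be the increment of the martingale $u\mapsto\mathrm E_uZ(\tau)$ from $\sigma_i$ to $\sigma_{i+1}\wedge\tau$. By hypothesis, $|\Delta_i-\Gamma_i|\le a/8$. From (4) and the inequality $x\le\frac18+2x^2$, we get

$$\Pr\nolimits_{\sigma_i}(i\text{ is active})\le\tfrac14+2\,\mathrm E_{\sigma_i}\Gamma_i^2/a^2 .$$

Martingale increments are orthogonal, so $\mathrm E_s\sum_{i<N}\Gamma_i^2\le R^2$. Hence $\mathrm E_sA\le\frac14\mathrm E_sN+2R^2/a^2$. Together with $N\le2A+1$ and $N\le T<\infty$, this proves the lemma. ∎

For the next three lemmas, fix a round that starts from a $\delta$-certificate $(L,M)$ with $\delta>\epsilon/2$. Assume that every estimate in this round is *accurate*, meaning that

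$$\mathrm E_sf-\eta\le\hat{\mathrm E}_sf\le\mathrm E_sf.\tag{5}$$

Our choice of $\eta$ gives $2K\eta\le\delta/1536$ and $T\eta\le\delta$. Since $M$ is a martingale, $L$ and $Z=L-M$ have the same expected increments between stopping times. Since $0\le V-L\le\delta$, condition (2) gives

$$\|Z(\tau)-Z(s)\|_s\le(C+1)\delta\quad\text{whenever $\tau$ is $2\delta$-fair for $V$.}\tag{6}$$

In Lemmas A.3 and A.4, $a=\delta/6$, $F$ and $\sigma$ are those of the Tighten step.

**Lemma A.3.** *For all $k\le K$, we have $L+p_k\le V\le L+\delta-q_k$.*

*Proof.* On $F$, this follows from $X\le V\le Y$ and the certificate. Off $F$, we use induction on $k$, with the case $k=0$ given by the certificate. Fix $s\notin F$. For $s\le u\le\sigma(s)$, let

$$H^-(u)=\mathrm E_u(L+p_{k-1})(\sigma(s)),\qquad H^+(u)=\mathrm E_u(L+\delta-q_{k-1})(\sigma(s)).$$

If $s<u<\sigma(s)$, then $u\notin F$, and Lemma A.1 gives

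$$H^-(u)\le L(u)+5a\le Y(u),\qquad H^+(u)\ge L(u)+a\ge X(u).$$

By the induction hypothesis, $H^-\le V\le H^+$ at $\sigma(s)$. Backward induction using (1) extends this to all $u$ with $s<u\le\sigma(s)$. Applying (1) once more, and using $s\notin F$, we obtain

$$\min\{L(s)+a,\,H^-(s)\}\le V(s)\le\max\{L(s)+\delta-a,\,H^+(s)\}.$$

The claim now follows from $L\le V\le L+\delta$ and the upper bound in (5). ∎

We next let the two optimistic strategies play each other.

**Lemma A.4.** *At every node, $p_K+q_K\ge a/256=\delta/1536$.*

*Proof.* Suppose that the claim fails at $s$. Put $\sigma_0=s$, $\sigma_{i+1}=\sigma(\sigma_i)$ and

$$P_i=p_{K-i}(\sigma_i),\qquad Q_i=q_{K-i}(\sigma_i).$$

Let $N$ be the first $i$ such that $P_i+Q_i\ge a/32$ or $i=K$, and let $\tau=\sigma_N$. On $F$ we have $p_k+q_k=a$, and segments end on entering $F$. So no node $u$ with $s\le u<\tau$ lies in $F$.

For $i<N$, both $P_i$ and $Q_i$ are less than $a$, so neither optimistic player stops. Their definitions and (5) give

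$$\begin{aligned}
P_i+L(\sigma_i)&\ge\mathrm E_{\sigma_i}[P_{i+1}+L(\sigma_{i+1})]-\eta,\\
Q_i-L(\sigma_i)&\ge\mathrm E_{\sigma_i}[Q_{i+1}-L(\sigma_{i+1})]-\eta.
\end{aligned}\tag{7}$$

Adding the two lines and iterating, we get

$$\mathrm E_s[P_N+Q_N]\le a/256+2K\eta\le a/128.$$

By Markov's inequality, $P_N+Q_N\ge a/32$ has probability at most $1/4$. Therefore

$$\mathrm E_sN\ge3K/4=3\cdot10^9.\tag{8}$$

Now iterate each line of (7) separately, using $P_N,Q_N\ge0$. For $i<N$, this gives

$$|\mathrm E_{\sigma_i}L(\tau)-L(\sigma_i)|\le\max\{P_i,Q_i\}+K\eta\le a/16.\tag{9}$$

For $\sigma_i<u<\sigma_{i+1}$ with $i<N$, Lemma A.1 and (9) give $|\mathrm E_uL(\tau)-L(u)|\le4a+a/16\le\delta$. So $\tau$ is $\delta$-fair for $L$, and hence $2\delta$-fair for $V$.

By (6) and (9), Lemma A.2 applies with $R=6(C+1)a$. It yields

$$\mathrm E_sN\le2+288(C+1)^2<2\cdot10^9,$$

which contradicts (8). ∎

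**Lemma A.5.** *If a stopping time $\tau$ from $s$ is $2\delta$-fair for $V$, then*

$$\|(V-M')(\tau)-(V-M')(s)\|_s\le C\delta/2 .$$

*Proof.* Let $b=48\delta$, and let $\sigma$ and $\kappa$ be those of the Rehedge step. Define $G^\circ(u)=\mathrm E_uL(\kappa(u))$, and construct $M^\circ$ from $G^\circ$ as $M'$ was constructed from $G$. We bound the increment from $s$ to $\tau$ of each term in

$$V-M'=(M^\circ-M')+(V-G^\circ)+(G^\circ-M^\circ).$$

*First term.* By (5), $G-G^\circ\in[-\eta,0]$. The one-step increments of $M'$ and $M^\circ$ therefore differ by at most $\eta$, so this term changes by at most $T\eta\le\delta$.

*Second term.* We have $G^\circ=L$ at cuts, and $|G^\circ-L|\le4b$ elsewhere by Lemma A.1. So this term changes by at most $\delta+8b=385\delta$.

*Third term.* Put $\sigma_0=\kappa(s)$, and define $\sigma_i$ and $N$ as in Lemma A.2. We have $PG^\circ=G^\circ$ away from cuts, so the increment of this term is

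$$\sum_{s\le v<\tau}(PG^\circ-G^\circ)(v)=\sum_{i<N}g_i,\qquad g_i=\mathrm E_{\sigma_i}L(\sigma_{i+1})-L(\sigma_i).$$

The stopping time $\tau$ is $3\delta$-fair for $L$, and hence for $Z$. Since $3\delta=b/16$, Lemma A.2 and (6) give

$$\mathrm E_sN\le2+8(C+1)^2/48^2<148^2 .$$

Let $y(u)=L(u)-\mathrm E_uL(\tau)$ for $s\le u\le\tau$, and let $y_i=y(\sigma_i\wedge\tau)$. Then $|y_i|\le3\delta$ and $y_N=0$. For $i<N$,

$$g_i=(\mathrm E_{\sigma_i}y_{i+1}-y_i)+r_i,\qquad r_i=\mathrm E_{\sigma_i}\big[L(\sigma_{i+1})-L(\sigma_{i+1}\wedge\tau)\big].$$

The first parts sum to

$$-y_0-\sum_{i<N}(y_{i+1}-\mathrm E_{\sigma_i}y_{i+1}).$$

These summands are martingale differences with conditional variance at most $9\delta^2$. The norm of this expression is thus at most $3\delta+3\delta\sqrt{\mathrm E_sN}\le447\delta$.

For the second parts, put $h_i=\Pr_{\sigma_i}(\tau<\sigma_{i+1})$ if $i<N$, and $h_i=0$ otherwise. Lemma A.1, applied at $u=\tau$, gives $|r_i|\le4bh_i$. The events $\{\sigma_j<\tau<\sigma_{j+1}\}$ are disjoint. Hence $\mathrm E_s\sum_jh_j\le1$, and $\mathrm E_{\sigma_i}\sum_{j\ge i}h_j\le1$ for $i<N$. It follows that

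$$\mathrm E_s\Big(\sum_ih_i\Big)^2\le2\,\mathrm E_s\sum_ih_i\sum_{j\ge i}h_j\le2 .$$

Therefore $\|\sum_{i<N}r_i\|_s\le4\sqrt2\,b\le272\delta$.

The total is at most $(1+385+447+272)\delta=1105\delta\le C\delta/2$. ∎

*Proof of Theorem 4.1.* Let $\delta'=(1-1/1536)\delta$. Lemmas A.3 and A.4 give $L+p_K\le V\le L+p_K+\delta'$. The function $M'$ is a martingale by construction. Every $2\delta'$-fair stopping time is $2\delta$-fair, and $C\delta/2\le C\delta'$. By Lemma A.5, $(L+p_K,M')$ is therefore a $\delta'$-certificate.

There are at most $J=\lceil1536\ln(2/\epsilon)\rceil$ rounds. If all estimates are accurate, the output is within $\epsilon/2$ of the value of the sampled tree. It remains to bound the two sources of sampling error and the cost. For the error analysis we may generate the whole tree and all estimates in advance, since lazy evaluation with stored choices has the same output distribution.

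*The sampled tree.* For $m\ge2$, the tree has at most $2m^T$ nodes. Consider the value function of the original game at a non-leaf of this tree. By Hoeffding's inequality, its average over the $m$ children differs from its conditional mean by more than $\epsilon/(2T)$ with probability at most $2\exp(-m\epsilon^2/(2T^2))$. Choose $m=O((T/\epsilon)^4)$ such that

$$4m^T\exp(-m\epsilon^2/(2T^2))\le1/8 .$$

With probability at least $7/8$, no such deviation occurs. Clipping is $1$-Lipschitz, so backward induction then shows that the two games have root values within $\epsilon/2$.

*The estimates.* There are at most $2m^T(2K+1)J$ estimates. Consider them in the order in which their functions are defined. As long as the earlier estimates are accurate, $0\le L\le1$. Conditionally on the tree and the earlier functions, each estimate then averages $n$ independent variables in $[-1,2]$. It violates (5) with probability at most $2\exp(-n\eta^2/18)$. A choice of

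$$n=O\big(\eta^{-2}(T\log m+\log J)\big)$$

makes all estimates accurate with probability at least $7/8$. One run is thus $\epsilon$-accurate with probability at least $3/4$, and taking the median gives confidence $1-\beta$.

*The cost.* To find the segments or cuts on a given path, it suffices to evaluate $L$, $M$, $X$ and $Y$ at its nodes and their children. This takes $O(mT)$ calls. One evaluation of $p_k$, $q_k$ or $G$ therefore makes $O(nmT)$ calls to previously defined functions. One evaluation of $M'$ makes $O(mT)$ calls to $G$.

Each round adds at most $K+2$ levels to this recursion. The recursion thus has depth $O(KJ)=O(\log(1/\epsilon))$. Its branching factor and its work per call are polynomial in $T/\epsilon$. Since $T/\epsilon\ge2$, one run costs $(T/\epsilon)^{O(\log(1/\epsilon))}$. ∎

## Appendix B. Proof of Theorem 4.2

We give the proof for the max-player. Let $\tau$ be its stopping time, and let $\rho$ be any, possibly randomized, stopping time of the opponent. Enlarge the filtration by the players' random choices so far, which does not change the transition law. For the analysis, let the estimates be computed along the entire path. With probability at least $1-\epsilon$, all of them are within $\epsilon$ of $V$. Call this event $\mathcal E$.

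Let $\tau^*$ be the first node at which $X=V$. Before $\tau^*$ we have $V>X$, so $V\le PV$ by (1). The optional sampling theorem gives

$$\mathrm E\,V(\tau\wedge\rho\wedge\tau^*)\ge V(s_0).$$

On $\mathcal E$, the stopping condition holds at $\tau^*$, so $\tau\le\tau^*$. Also $X(\tau)\ge V(\tau)-2\epsilon$ on $\mathcal E$, and $Y(\rho)\ge V(\rho)$ always. Whichever player stops first, the payoff on $\mathcal E$ is therefore at least $V(\tau\wedge\rho\wedge\tau^*)-2\epsilon$. Payoffs and values lie in $[0,1]$, so the complement of $\mathcal E$ costs at most $\epsilon$. The expected payoff is at least $V(s_0)-3\epsilon$.

The argument for the min-player is symmetric, using the first node at which $Y=V$ and the inequality $X\le V$. Each player invokes Theorem 4.1 at most $T$ times, which gives the running time. ∎
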